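# A Short Proof of the Controllability Guarantee for Sparse Inputs With Time-Varying Support

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a controller reaches its plant over a band-limited network, it may be able to use only $s$ actuators at a time. Kondapi, Sriram, Joseph, and Murthy showed that if the input matrix has full row rank and $s$ is at least the nullity of the transfer matrix, a greedy actuator schedule makes an $n$-dimensional linear system controllable in $\lceil n/s\rceil$ steps. We give a proof of this theorem that does not track the number of selected columns or the ranks of the matrix powers. It rests on one observation: once the algorithm spans a whole block of the controllability matrix, it spans every later block. Next, the same observation proves the authors' extension to rank-deficient input matrices, under a weaker hypothesis. Finally, we shorten the proof of their steady-state error bound for noisy systems and improve one of its constants.

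## I. Introduction

In a networked control system, each active actuator consumes communication resources. This motivates *sparse* control inputs, which have at most $s$ nonzero entries at each time step. For a linear dynamical system (LDS) $(A,B)$ with $n$ states, the basic design task is to choose the supports of these inputs, called the *actuator schedule*, so that every state can still be reached.

With a fixed support, minimizing the number of actuators is NP-hard [1]. Time-varying schedules with a bound on the average number of active actuators were designed in [2]. For a bound at every time step, Joseph and Murthy [3] showed that a suitable schedule exists if and only if the system is controllable and $s\ge\max\{1,n-\operatorname{Rank}A\}$. Greedy designs based on control energy followed in [4], [5]. A different constraint, under which each actuator is used once, is studied in [6], and the wider area is surveyed in [7].

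The main theorem of Kondapi, Sriram, Joseph, and Murthy [8, Theorem 1] states that when $\operatorname{Rank}B=n$, one greedy pass through the controllability matrix achieves controllability in the least possible number of steps. Their proof computes how many columns have been selected after each iteration and bounds this number by repeated use of Sylvester's inequality. A revised version [9] modifies the algorithm and replaces the rank assumption by a nested subspace assumption. We know of no other proofs of these guarantees. In contrast, we record only whether an iteration ends with its whole block spanned.

The linear algebra that we need is classical: the range of $A^i$ exceeds that of $A^{i+1}$ by at most $n-\operatorname{Rank}A$ dimensions. This fact is used in [5, Lemma 2] and in [8], and a related step appears in [10]. The algorithms below are those of [8], [9]. Our contributions concern their analysis:

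- We prove [8, Theorem 1] in full, for every choice the algorithm can make, from one subspace inclusion and a two-case argument. (See Section III.)
- We prove [9, Theorem 1] in the same way, and show that nested subspaces are not needed. (See Section IV.)
- Independently of these results, we give a short proof of the mean squared error (MSE) bound [8, Theorem 3], with a smaller constant. (See Section V.)

**Notation:** We write $\mathcal{CS}(M)$ for the column space of a matrix $M$, $M_j$ for its $j$th column, and $M_{\mathcal S}$ for its columns with indices in $\mathcal S$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

## II. Actuator Scheduling Problem

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and let the state evolve as

$$x(k+1)=Ax(k)+Bu(k).\tag{1}$$

An *$s$-sparse schedule* of length $K$ is a tuple $\mathcal S=(\mathcal S_0,\dots,\mathcal S_{K-1})$ of subsets of $\{1,\dots,m\}$, each of size at most $s$. Inputs $u(k)$ supported on $\mathcal S_k$ can take any initial state to any final state in $K$ steps exactly when

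$$R_{\mathcal S}=\begin{bmatrix}A^{K-1}B_{\mathcal S_0}&A^{K-2}B_{\mathcal S_1}&\cdots&B_{\mathcal S_{K-1}}\end{bmatrix}\tag{2}$$

has rank $n$. The problem is therefore to span $\mathbb R^n$ with at most $s$ columns from each of the *blocks* $A^{K-1}B,\dots,AB,B$.

## III. Greedy Scheduling to Guarantee Controllability

The algorithm visits the blocks from left to right and takes as many new directions from each as the budget allows.

> **Algorithm 1** Greedy actuator schedule [8]
>
> **Input:** $A$, $B$, $K$, $s$. Initially, every $\mathcal S_k$ is empty.
>
> **For** $i=K-1,K-2,\dots,0$:
>
> - **While** $|\mathcal S_{K-1-i}|<s$ and some column $A^iB_j$ lies outside the span of all columns selected so far, select any such column and add $j$ to $\mathcal S_{K-1-i}$.
>
> **Output:** Schedule $\mathcal S$.

The selected columns are linearly independent by construction. We say that iteration $i$ *exhausts its block* if, when it ends, the span of the selected columns contains $\mathcal{CS}(A^iB)$. By the stopping rule, an iteration that does not exhaust its block selects exactly $s$ columns.

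In [8], where $\operatorname{Rank}B=n$, iteration $i$ is described as adding $\min\{s,\operatorname{Rank}(A^iB)-t\}$ independent columns to the $t$ already selected. This is the same rule. Those $t$ columns lie in $\mathcal{CS}(A^i)=\mathcal{CS}(A^iB)$, so exhausting the block takes exactly $\operatorname{Rank}(A^iB)-t$ more.

The key observation is that exhaustion persists.

**Proposition 1:** *Let $s\ge n-\operatorname{Rank}(AB)$. If iteration $i+1$ exhausts its block, then so does iteration $i$.*

*Proof:* Write $\mathbb R^n=\mathcal{CS}(AB)+\mathcal E$ for a subspace $\mathcal E$ of dimension at most $s$. Applying $A^i$ gives

$$\mathcal{CS}(A^iB)\subseteq A^i\,\mathbb R^n=\mathcal{CS}(A^{i+1}B)+A^i\mathcal E.\tag{3}$$

When iteration $i$ begins, the current span contains $\mathcal{CS}(A^{i+1}B)$. By (3), the block $A^iB$ can enlarge this span by at most $s$ dimensions, so at most $s$ selections exhaust it. ∎

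The main theorem of [8] now follows.

**Theorem 1** ([8, Theorem 1])**:** *Let $\operatorname{Rank}B=n$, $s\ge\max\{1,n-\operatorname{Rank}A\}$, and $K\ge\lceil n/s\rceil$. Then every run of Algorithm 1 returns an $s$-sparse schedule $\mathcal S$ with $\operatorname{Rank}R_{\mathcal S}=n$.*

*Proof:* Since $\operatorname{Rank}(AB)=\operatorname{Rank}A$, Proposition 1 applies. If some iteration exhausts its block, then so does the last one, and the selected columns span $\mathcal{CS}(B)=\mathbb R^n$. Otherwise, every iteration selects $s$ columns, which gives $Ks\ge n$ linearly independent columns. ∎

For comparison, the proof in [8, Appendix I] first reduces the theorem to showing that, for $K=\lceil n/s\rceil$, at least $n-s$ columns are selected before the last iteration. It then derives a recursion for the number of selected columns, unrolls it into a minimum of $K$ terms, and bounds these terms by iterating Sylvester's inequality. Here, the inclusion (3) takes the place of a single application of that inequality. The reduction, the recursion, the unrolling, and the accumulated rank estimates are not needed.

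The proof also separates the roles of the hypotheses. The bound on $s$ is used only in the first case, and the bound on $K$ only in the second. Dropping the latter, we get $\operatorname{Rank}R_{\mathcal S}=\min\{n,Ks\}$ for every $K\ge1$, which no schedule can exceed.

Proposition 1 does not require $\operatorname{Rank}B=n$. We use this in the next section.

## IV. Scheduling Without Full Row Rank

If $\operatorname{Rank}B<n$, exhausting the last block no longer spans $\mathbb R^n$. The remedy in [9] is to fix the last support first.

> **Algorithm 2** Greedy schedule with the last support fixed first [9]
>
> 1. Select $s$ linearly independent columns of $B$, indexed by $\mathcal S_{K-1}$, such that $\mathcal{CS}(B_{\mathcal S_{K-1}})+\mathcal{CS}(AB)=\mathbb R^n$.
> 2. Counting these columns as already selected, run iterations $i=K-1,\dots,1$ of Algorithm 1.

**Theorem 2:** *Let $\operatorname{Rank}[B\ \ AB]=n$, $\max\{1,n-\operatorname{Rank}(AB)\}\le s\le\operatorname{Rank}B$, and $K\ge\lceil n/s\rceil$. Then step 1 is feasible, and every run of Algorithm 2 returns an $s$-sparse schedule $\mathcal S$ with $\operatorname{Rank}R_{\mathcal S}=n$.*

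*Proof:* See Appendix I.

In [9, Theorem 1], this conclusion is obtained for controllable systems that satisfy $\max\{1,n-\operatorname{Rank}A\}\le s\le\operatorname{Rank}B$ and

$$\mathcal{CS}(A^{i+1}B)\subseteq\mathcal{CS}(A^iB),\qquad i=1,\dots,n-2.\tag{4}$$

Appendix I also verifies that this is a special case of Theorem 2. Theorem 2 covers more systems. For $n\ge3$, let $A$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$, and let $B=[e_1\ \cdots\ e_{n-1}]$. Theorem 2 applies for all $1\le s\le n-1$, but (4) fails because $e_1$ lies in $\mathcal{CS}(A^2B)$ and not in $\mathcal{CS}(AB)$.

*Remark:* One cannot replace $\operatorname{Rank}(AB)$ by $\operatorname{Rank}A$ in Theorem 2. Take $n=6$, $s=2$, $K=3$, and $B=[e_1\ e_2\ e_3]$, and let $A$ exchange $e_j$ and $e_{j+3}$ for $j=1,2,3$. The blocks are $B,AB,B$, and full rank would require all three columns of $AB$.

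## V. Tracking Error of Noisy Systems

We now turn to the noisy model of [8],

$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k).\tag{5}$$

The noise vectors $v(k)\sim\mathcal N(0,\Sigma_v)$ and $w(k)\sim\mathcal N(0,\Sigma_w)$ are all independent. The initial state is either known, or Gaussian and independent of the noise. Given a target $x_f$, the controller forms the estimate $\hat x(k)=\mathbb E\{x(k)\mid y(0),\dots,y(k)\}$. It then obtains $u(k)$ from $s$ steps of orthogonal matching pursuit (OMP), applied to $x_f-A\hat x(k)$ with dictionary $B$.

We use the same two textbook results as [8]. First, OMP satisfies [11, Ch. 3]

$$\|x_f-A\hat x(k)-Bu(k)\|^2\le\xi^s\,\|x_f-A\hat x(k)\|^2,\qquad \xi=1-\min_{\|z\|=1}\ \max_{j:\,B_j\ne0}\frac{|B_j^{\mathsf T}z|^2}{\|B_j\|^2},\tag{6}$$

and $\xi<1$ when $\operatorname{Rank}B=n$.

Second, the Kalman filter computes $\hat x(k)$, and its error covariance $P_k$ does not depend on the feedback law. If $(A,\Sigma_v^{1/2})$ is controllable and $(A,C)$ is observable, then $P_k$ converges to the positive semidefinite solution $P$ of

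$$P=S-SC^{\mathsf T}(CSC^{\mathsf T}+\Sigma_w)^{-1}CS,\qquad S=APA^{\mathsf T}+\Sigma_v.\tag{7}$$

See [12, Ch. 7]. We make the usual assumption $\Sigma_w\succ0$, which is not stated in [8], only in order to quote this result.

**Theorem 3:** *Let $\operatorname{Rank}B=n$, let $(A,\Sigma_v^{1/2})$ be controllable, and let $(A,C)$ be observable. If $\chi=2\xi^s\|A\|^2<1$, then*

$$\limsup_{k\to\infty}\mathbb E\|x(k)-x_f\|^2\le\frac{2\xi^s\|(A-I)x_f\|^2+\operatorname{Tr}\Sigma_v+\operatorname{Tr}(APA^{\mathsf T})}{1-\chi}.\tag{8}$$

*Proof:* See Appendix II.

The condition $\chi<1$ is the lower bound on $s$ in [8, Theorem 3], written without logarithms. That theorem has $(1+3\xi^s)\operatorname{Tr}(APA^{\mathsf T})$ in place of the last term of the numerator, so it follows from (8).

## VI. Conclusion

We showed that the controllability guarantee for greedy sparse scheduling comes from a simple alternative. Either the algorithm uses its full budget at every step, or it exhausts one block and hence all later ones. This proves the original guarantee and its rank-deficient extension, and it weakens the hypothesis of the latter. We also gave a short derivation of a sharper steady-state MSE bound. A natural next question is which other systems admit a schedule of length $\lceil n/s\rceil$ that a single greedy pass can find.

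## Appendix I: Proof of Theorem 2

Since $\operatorname{Rank}[B\ \ AB]=n$, some $n-\operatorname{Rank}(AB)\le s$ columns of $B$ complete a basis of $\mathcal{CS}(AB)$ to a basis of $\mathbb R^n$. Since $s\le\operatorname{Rank}B$, they extend to $s$ linearly independent columns of $B$. So step 1 is feasible.

The proof of Proposition 1 is unaffected by the columns selected in step 1. If some iteration exhausts its block, then so does iteration $1$, and the selected columns span $\mathcal{CS}(AB)+\mathcal{CS}(B_{\mathcal S_{K-1}})=\mathbb R^n$. Otherwise, the algorithm selects $s+(K-1)s\ge n$ linearly independent columns. ∎

*Recovering [9, Theorem 1]:* Assume the hypotheses of that theorem, as listed in Section IV.

If $n\ge3$, multiplying the case $i=1$ of (4) by powers of $A$ gives the inclusion for all $i\ge1$. Controllability then gives $\mathbb R^n=\mathcal{CS}(B)+\mathcal{CS}(AB)$, and applying $A$ gives $\mathcal{CS}(A)=\mathcal{CS}(AB)$. Hence the hypotheses of Theorem 2 hold.

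If $n\le2$, controllability gives $\operatorname{Rank}[B\ \ AB]=n$ directly. The bound $s\ge n-\operatorname{Rank}(AB)$ follows from $s\ge1$ unless $n=2$ and $AB=0$. In that case $\operatorname{Rank}B=2$, so $A=0$ and $s\ge2$.

It remains to match the two descriptions of the algorithm. Let $G$ be the orthogonal projector with kernel $\mathcal{CS}(B_{\mathcal S_{K-1}})$, and let $t$ count the columns selected so far in step 2. In [9], iteration $i$ adds $\min\{s,\operatorname{Rank}(GA^iB)-t\}$ columns while keeping the images under $G$ independent, and the loop stops when $t=n-s$.

Independence of these images is the same as independence of the columns together with $B_{\mathcal S_{K-1}}$. The $t$ earlier images lie in $\mathcal{CS}(GA^iB)$. For $n\ge3$ this follows from nesting, and for $n\le2$ every executed iteration starts with $t=0$. So the stated number is exactly the number that Algorithm 2 selects. Once $t=n-s$, Algorithm 2 also selects nothing further.

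## Appendix II: Proof of Theorem 3

Let $D_k=\mathbb E\|x(k)-x_f\|^2$ and $r(k)=A\hat x(k)+Bu(k)-x_f$. Jensen's inequality for conditional expectations gives $\mathbb E\|\hat x(k)-x_f\|^2\le D_k$. Hence, by (6) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

$$\mathbb E\|r(k)\|^2\le\xi^s\,\mathbb E\|A(\hat x(k)-x_f)+(A-I)x_f\|^2\le\chi D_k+2\xi^s\|(A-I)x_f\|^2.\tag{9}$$

As in [8], we decompose

$$x(k+1)-x_f=r(k)+A\big(x(k)-\hat x(k)\big)+v(k).$$

The first term is a function of $y(0),\dots,y(k)$. The second has zero mean given these measurements. The third has zero mean and is independent of the other two. So the cross terms vanish in expectation, and (9) yields

$$D_{k+1}\le\chi D_k+c_k,\qquad c_k=2\xi^s\|(A-I)x_f\|^2+\operatorname{Tr}\Sigma_v+\operatorname{Tr}(AP_kA^{\mathsf T}).$$

The sequence $c_k$ converges to the numerator $c$ of (8). Since $D_0<\infty$ and $\chi<1$, the sequence $D_k$ is bounded. Therefore $L=\limsup_k D_k$ is finite and satisfies $L\le\chi L+c$, which is (8). ∎
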